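# Multiterminal Rate-Distortion Regions Are Not Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that independent memoryless sources can be compressed at a smaller rate together than apart, in the finite-alphabet system with two encoders and one decoder that reproduces a function of both observations. The sum rate is already nonadditive for alphabets of size four and no side information. A nonstationary memoryless source that switches between two laws can likewise need a smaller sum rate than either law. With side information at the decoder the gain is unbounded: if one encoder is held at its least possible rate, separate coding of $r$ sources can multiply the rate of the other by more than $\ln r$. These results follow from converses, valid for arbitrary codes, for the modulo-$p^r$ sum problem with a uniform source and independent additive noise. We also construct, for every finite group, a source in whose presence every Körner–Marton problem over that group adds exactly its cut-set bound to the sum rate. With side information, this can lower the cost of a problem from arbitrarily many bits per letter to two.

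## I. Introduction

In multiterminal source coding, correlated sources are compressed separately and then reproduced by one decoder, which may have side information. The Slepian–Wolf and Wyner–Ziv problems are the classical solved cases [2], [3]. For the general problem there are inner and outer bounds [4], [5], and the Berger–Tung inner bound is known not to be tight [6], [7]. Recent work treats further special cases [8], [9]. Yang and Qiu [1] gave an information-spectrum formula for arbitrary, possibly nonstationary, sources. They observed that the usual reduction of such a formula for memoryless sources does not seem to apply.

For point-to-point, Slepian–Wolf and Wyner–Ziv coding, that reduction works even when the letters have different laws. The reason is *additivity*: the region for two independent sources is the sum of their regions. Additivity reduces a nonstationary memoryless source to stationary ones, and it justifies coding independent components separately. It is also a property of the operational region itself, so it can be examined without having a formula for the region.

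Additivity is known to fail for source coding with two decoders [10] and for interference channels [11]. We are not aware of an earlier counterexample for source coding with a single decoder. The multiletter gains in [7] concern blocks of one source, which the operational region already allows.

In this correspondence we show that additivity fails with two encoders and one decoder, and that with side information it fails by an unbounded factor. The examples are versions of the Körner–Marton problem [12] over groups. Krithivasan and Pradhan [13] found the rate achieved by linear codes over $\mathbb Z_{p^r}$. The converses for such rates that we know of, such as [14] for channels, apply only to group codes. General converses for function computation appear in [5], [15], [16]. We prove that the loss of linear codes over $\mathbb Z_{p^r}$ reflects an obstruction that applies to all codes. We then show that a second, independent source removes this obstruction, over any finite group.

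Section II fixes the notation. Section III states and discusses the results, and Section IV proves the theorems.

## II. Notations and Definitions

All alphabets are finite, $\log$ is to the base 2, and $h$ is the binary entropy function.

A *problem* $\mathsf P$ consists of the law of a stationary memoryless source $(X_1,X_2,S)$, finitely many distortion measures $d^{(k)}(x_1,x_2,y)$, and levels $D_k$. Encoder $m\in\{1,2\}$ maps $X_m^n$ to a message $M_m$ taking at most $L_m$ values. The decoder maps $(M_1,M_2,S^n)$ to $Y^n$. A pair $(R_1,R_2)$ is *achievable* if some sequence of codes satisfies $\limsup \frac1n\log L_m\le R_m$ and
$$
\Pr\Big\{\frac1n\sum_{t=1}^n d^{(k)}(X_{1,t},X_{2,t},Y_t)>D_k+\gamma\Big\}\to0
$$
for all $k$ and all $\gamma>0$. This is the $fm$-achievability of [1]. The set $\mathcal R(\mathsf P)$ of achievable pairs is closed, and we consider only problems for which it is nonempty. Put
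$$
\Sigma(\mathsf P)=\min_{\mathcal R(\mathsf P)}(R_1+R_2),\qquad W_m(\mathsf P)=\inf_{\mathcal R(\mathsf P)}R_m .
$$
We call the inequalities $R_m\ge W_m(\mathsf P)$ the *cut-set bound*.

In the product $\mathsf P\times\mathsf Q$, the two sources are independent, each terminal sees its part of both, and all distortion constraints are imposed. Separate coding gives
$$
\mathcal R(\mathsf P)+\mathcal R(\mathsf Q)\subseteq\mathcal R(\mathsf P\times\mathsf Q).
$$
Additivity is the assertion that equality holds. The *catalytic region* of $\mathsf P$ is
$$
\mathcal C(\mathsf P)=\{(R_1,R_2):\ (R_1,R_2)+\mathcal R(\mathsf Q)\subseteq\mathcal R(\mathsf P\times\mathsf Q)\text{ for some }\mathsf Q\}.
$$
It records the extra rate needed for $\mathsf P$ when a suitable $\mathsf Q$ is being coded anyway.

A *group problem*, or Körner–Marton problem, over a finite group $\Gamma$ is specified by the law of a pair $(Z,S)$, where the *noise* $Z$ takes values in $\Gamma$. The source $X_1$ is uniform on $\Gamma$ and independent of $(Z,S)$, and $X_2=X_1Z$. The decoder must reproduce $Z=X_1^{-1}X_2$ at Hamming distortion level zero. Lemma 1 below and the Slepian–Wolf theorem give
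$$
W_1=W_2=H(Z|S).
$$
A product of group problems is a group problem over the product group.

Let $\Gamma=\mathbb Z_{p^r}^{\ell}$ with $p$ prime, written additively. Let $[z]_i$ denote $z$ reduced modulo $p^i$, and define
$$
H_i=H(Z\mid [Z]_i,S),\qquad \Lambda=\max_{0\le i<r}\frac{r}{r-i}H_i .
$$
Thus $\Lambda\ge H_0=H(Z|S)$.

We call $Z$ *generating* if the differences of points in its support generate $\Gamma$. Let $\kappa$ be the least integer for which there are $Z_1,Z_1',\dots,Z_\kappa,Z_\kappa'$, arbitrarily dependent and each with the law of $Z$, such that $\sum_j(Z_j-Z_j')$ is uniform on $\Gamma$. Lemma 2 shows that $\kappa$ is finite for generating $Z$.

## III. Main Results

The first theorem supplies the converses from which nonadditivity follows.

**Theorem 1.** *Consider a group problem over $\mathbb Z_{p^r}^{\ell}$.*

*(a) The pairs $(\Lambda,H_0)$ and $(H_0,\Lambda)$ are achievable.*

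*(b) If $Z$ is generating, then*
$$
\Sigma\ \ge\ 2H_0+\frac{2(\Lambda-H_0)}{1+(2p-1)r(r-1)\kappa}. \tag{1}
$$
*In particular, for generating $Z$ the cut-set point $(H_0,H_0)$ is achievable if and only if $\Lambda=H_0$.*

*(c) If $Z$ is uniform, then $(R_1,H_0)$ is achievable if and only if $R_1\ge\Lambda$.*

**Remark 1.** Part (a) is the scheme of [13], with one message binned. The new statements are (b) and the converse in (c), which place no restriction on the codes.

The quantity $\Lambda$ is a maximum of additive quantities, and different sources can attain the maximum at different indices. This is the origin of the next three corollaries.

**Corollary 1.** *Let $\mathsf P$ and $\mathsf Q$ be the group problems over $\mathbb Z_4$, without side information, whose noise laws on $(0,1,2,3)$ are*
$$
\big(\tfrac38,\tfrac18,\tfrac38,\tfrac18\big)\quad\text{and}\quad\big(\tfrac38,\tfrac38,\tfrac18,\tfrac18\big).
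$$
*With $\eta=1+h(1/4)\approx1.811$,*
$$
\Sigma(\mathsf P)\ge2\eta+\tfrac27(2-\eta),\qquad \Sigma(\mathsf Q)=2\eta,\qquad \Sigma(\mathsf P\times\mathsf Q)=4\eta .
$$
*Hence $\Sigma(\mathsf P\times\mathsf Q)<\Sigma(\mathsf P)+\Sigma(\mathsf Q)-0.053$.*

*Proof.* Write $Z=b_0+2b_1$ with bits $b_0,b_1$, which are independent under both laws. For $\mathsf P$, the bit $b_0$ is Bernoulli$(1/4)$ and $b_1$ is uniform. For $\mathsf Q$ the roles are reversed. So $\Lambda(\mathsf P)=2$ and $\Lambda(\mathsf Q)=\eta$. For the product, $H_0=2\eta$ and $H_1=\eta$, so $\Lambda=H_0$.

For $\mathsf P$, couple two copies of $Z$ so that their lower bits are $(0,0),(0,1),(1,0)$ with probabilities $\frac12,\frac14,\frac14$, and draw the upper bits independently. Their difference is uniform, so $\kappa=1$. Now apply Theorem 1(a) and (b). ∎

**Remark 2.** Both sources in Corollary 1 have full support. The direct parts hold with vanishing block error. The converses use the distortion constraint only through Fano's inequality. The corollary therefore also holds for lossless reproduction, and a strict gap persists at small positive distortion levels.

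For nonstationary sources, switching between two laws can be better than keeping either one.

**Corollary 2.** *There are two group problems over $\mathbb Z_8$, without side information, each with minimum sum rate strictly greater than $3$, that have the following property. Suppose the letters are independent, and each follows one of the two laws according to a fixed known pattern in which both have asymptotic frequency $1/2$. Then the minimum sum rate is exactly $3$.*

*Proof.* Let $Z=b_0+2b_1+4b_2$ with independent bits. Give these bits the entropies $(\frac58,\frac14,\frac58)$ in the first problem and $(\frac38,\frac34,\frac38)$ in the second. Both problems have $H_0=\frac32$, while $\Lambda$ equals $\frac{15}8$ and $\frac{27}{16}$ respectively. Theorem 1(b) gives $\Sigma>3$ for each.

Their product has $\Lambda=H_0=3$. Pair the letters of the two kinds, code the pairs by Theorem 1(a), and send the $o(n)$ unpaired letters uncoded. This achieves sum rate $3$. The argument of Lemma 1, with $H(Z^n)=3n/2$, shows that no smaller sum rate is achievable. ∎

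With side information, the violation is unbounded and can be computed exactly.

**Corollary 3.** *For $0\le j<r$, let $\mathsf P_j$ be the group problem over $\mathbb Z_{2^r}$ in which $Z$ is uniform and $S$ consists of all binary digits of $Z$ except the coefficient of $2^j$. Then*
$$
\mathcal R(\mathsf P_0\times\dots\times\mathsf P_{r-1})=[r,\infty)^2,
$$
*whereas*
$$
\min\Big\{R_1:\ (R_1,r)\in\sum_j\mathcal R(\mathsf P_j)\Big\}=r\Big(1+\frac12+\dots+\frac1r\Big).
$$

*Proof.* For the product, each encoder sends the sum of its $r$ letters modulo $2^r$. The decoder obtains the sum of the noises and subtracts the known digits. What remains is a number whose binary digits are the $r$ missing ones. This meets the cut-set bound.

Each $\mathsf P_j$ has $H_0=1$ and $\Lambda=r/(r-j)$. Under separate coding, a total of $R_2=r$ forces $R_2=1$ in every problem. Theorem 1(c) then gives the stated minimum. ∎

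Next we show that the loss disappears in the presence of a suitable second source, for every finite group, abelian or not.

Fix an injection $\iota:\Gamma\to\mathbb F_2^{k}$. Let $G_1,G_2$ be uniform on $\Gamma$ and $K$ uniform on $\mathbb F_2^k$, all independent, and put $C=G_1^{-1}G_2$. In the problem $\mathsf Q_\Gamma$, the encoders observe
$$
(G_1,K)\qquad\text{and}\qquad(G_2,K+\iota(C)).
$$
There is no side information, and the decoder reproduces $C$. This is a group problem over $\Gamma\times\mathbb F_2^k$ with noise $(C,\iota(C))$. Sending $G_1$ and $G_2$ meets its cut-set bound, so
$$
\mathcal R(\mathsf Q_\Gamma)=[\log|\Gamma|,\infty)^2 .
$$

**Theorem 2.** *Let $\mathsf P$ be any problem.*

*(a) Let $V_1,V_2$ take values in $\Gamma$, with joint law $P_{X_1X_2S}P_{V_1|X_1}P_{V_2|X_2}$, and put $Z=V_1^{-1}V_2$. Suppose that some function $y(Z,S)$ meets all distortion constraints of $\mathsf P$ in expectation. Then the rates*
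$$
R_m=H(Z|S)-H(V_m|X_m),\qquad m=1,2,
$$
*satisfy $(R_1,R_2)+\mathcal R(\mathsf Q_\Gamma)\subseteq\mathcal R(\mathsf P\times\mathsf Q_\Gamma)$.*

*(b) Every point of $\mathcal C(\mathsf P)$ satisfies $R_m\ge W_m(\mathsf P)$ for $m=1,2$.*

**Remark 3.** Over a prime field, the rates in (a) need no second source [13]. The construction of $\mathsf Q_\Gamma$ borrows from cryptography. The pair $(K,K+\iota(C))$ plays the role of a multiplication triple [20], and the masking by group elements resembles [21]. Here the masked messages cost nothing extra, because $\mathsf Q_\Gamma$ requires that rate anyway.

**Corollary 4.** *For every group problem $\mathsf P$ over $\Gamma$,*
$$
\mathcal C(\mathsf P)=[H(Z|S),\infty)^2,\qquad \Sigma(\mathsf P\times\mathsf Q_\Gamma)=\Sigma(\mathsf Q_\Gamma)+2H(Z|S).
$$

*Proof.* Take $V_m=X_m$ in Theorem 2(a). Theorem 2(b) and the cut-set bound for the product give the converses. ∎

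The gap between this added cost and the cost of the problem alone is unbounded, even in the sum rate.

**Theorem 3.** *For every $q\ge1$ there is a group problem $\mathsf H_q$, with side information and $H(Z|S)=1$, such that*
$$
\Sigma(\mathsf H_q)\ge q/2,\qquad \Sigma(\mathsf H_q\times\mathsf Q_\Gamma)=\Sigma(\mathsf Q_\Gamma)+2 ,
$$
*where $\Gamma$ is its group. If the distortion level of $\mathsf H_q$ is relaxed to $D<1/2$, its sum rate is still at least $\rho q-2h(D)$, for every $\rho\in(0,1/2)$ with $h(\rho)+h(D)<1$.*

This limits what a converse can achieve if it adds over independent sources.

**Corollary 5.** *Let $\Phi$ be a function on problems such that $W_1+W_2\le\Phi\le\Sigma$ and $\Phi(\mathsf P\times\mathsf Q)\ge\Phi(\mathsf P)+\Phi(\mathsf Q)$ for all $\mathsf P,\mathsf Q$. Then $\Phi=2H(Z|S)$ on every group problem. In particular, $\Sigma/\Phi$ is unbounded.*

*Proof.* We have $\Phi(\mathsf Q_\Gamma)=\Sigma(\mathsf Q_\Gamma)$. Corollary 4 then gives
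$$
\Phi(\mathsf P)\le\Sigma(\mathsf P\times\mathsf Q_\Gamma)-\Sigma(\mathsf Q_\Gamma)=2H(Z|S).
$$
The last assertion follows from Theorem 3. ∎

Several questions remain. All our examples use a distortion measure that depends on both observations. We do not settle additivity for two encoders when each source has its own distortion measure. The unbounded ratios in Corollary 3 and Theorem 3 use side information, whereas Corollaries 1 and 2 do not. Finally, we determine neither the exact value of $\Sigma(\mathsf P)$ in Corollary 1 nor the catalytic region of a general problem.

## IV. Proofs of Theorems

We begin with a form of the cut-set bound that keeps its remainder term.

**Lemma 1.** *Every sequence of codes that meets the distortion constraint of a group problem satisfies, for $m=1,2$,*
$$
H(M_m)\ge nH(Z|S)+H(M_m|M_{3-m},Z^n)-o(n). \tag{2}
$$
*If $\Gamma=\mathbb Z_{p^r}^{\ell}$, it also satisfies*
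$$
H(M_m\mid[X_m^n]_i)\ge nH_i-o(n). \tag{3}
$$

*Proof.* Take $m=1$; the other case is symmetric. The expected Hamming distortion tends to zero, so Fano's inequality gives $H(Z^n|M_1,M_2,S^n)=o(n)$. The pair $(Z^n,S^n)$ is independent of $X_2^n$, and $S^n$ is independent of the observations given $Z^n$. Hence
$$
H(M_1)\ge H(M_1|M_2,S^n)=I(M_1;Z^n|M_2,S^n)+H(M_1|M_2,Z^n),
$$
and the mutual information equals $nH(Z|S)-o(n)$. This proves (2).

Since $[X_1^n]_i$ is a function of $(X_2^n,[Z^n]_i)$,
$$
H(M_1\mid[X_1^n]_i)\ge I(M_1;Z^n\mid X_2^n,[Z^n]_i,S^n)\ge nH_i-o(n).\qquad∎
$$

**Lemma 2.** *If $Z$ is generating, then $\kappa<\infty$.*

*Proof.* For some $J$, every $t\in\Gamma$ can be written as $\sum_{j\le J}(u_j-u_j')$ with all terms in the support of $Z$. Fix such a representation for each $t$, and draw $T$ uniformly. With probability $1/2$ use the representation of $T$. Otherwise use that of $-T$ with every pair reversed. This gives pairs $(U_j,U_j')$ whose differences sum to $T$, and $U_j$ and $U'_j$ have the same law.

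Choose an integer $N\ge2$ with $NP_Z(z)\ge1$ on the support. For each $j$, create $N$ slots and put $(U_j,U_j')$ in a uniformly chosen one. Fill each remaining slot with a pair $(V,V)$, where $V$ has law $(NP_Z-P_{U_j})/(N-1)$. Both entries of every slot now have law $P_Z$, and the differences still sum to $T$. Thus $\kappa\le JN$. ∎

For independent random elements $A,B,C$ of a finite abelian group, we use two standard inequalities [17], [18]:
$$
H(A+B+C)\le H(A+C)+H(B+C)-H(C), \tag{4}
$$
$$
H(A-B)\le H(A+C)+H(B+C)-H(C). \tag{5}
$$
We also use submodularity in the following form. If $V$ is a function of $V'$ and also a function of $V''$, then $H(V)+H(V',V'')\le H(V')+H(V'')$.

Finally, if $X,X'$ are independent and uniform on a finite abelian group, and $f,g$ are functions on it, the chain rule gives
$$
H\big(g(X')\mid f(X),X'-X\big)=H\big(X'-X\mid f(X),g(X')\big)-H\big(X'\mid g(X')\big). \tag{6}
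$$

The next lemma is the main step. It says that a nearly linear description cannot favor the upper digits of the source.

**Lemma 3.** *Let $X$ be uniform on $\mathcal G=\mathbb Z_{p^r}^{N}$, and let $U$ be jointly distributed with $X$. Let $(A,U_A)$, $(B,U_B)$, $(C,U_C)$ be independent copies of $(X,U)$, and let $\tilde H$ denote entropy conditioned on $(U_A,U_B,U_C)$. Put*
$$
\nu=\tilde H(A-B)-\tilde H(A).
$$
*Then, for $0\le i<r$,*
$$
I(X;U\mid[X]_i)\le\frac{r-i}{r}\,I(X;U)+\frac{(2p-1)\,i(r-i)}2\,\nu . \tag{7}
$$

*Proof.* Given the conditioning, $A,B,C$ are independent, so the inequalities above apply to $\tilde H$. We first show that
$$
\tilde H(jA-C)\le\tilde H(C)+(2j-1)\nu,\qquad j\ge1. \tag{8}
$$
This is a standard type of estimate for dilates; compare [19, Lemma A.3].

For $j=1$ it is the definition of $\nu$. The element $(j+1)A-C$ is a function of $(A,C)$ and also of $(A-B,\ jA+B-C)$. These two pairs together determine $(A,B,C)$. Submodularity, followed by (4), gives
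$$
\tilde H((j+1)A-C)\le\tilde H(A-B)-\tilde H(B)+\tilde H(jA+B-C)\le\tilde H(jA-C)+2\nu .
$$
This proves (8) by induction.

Let $V=pA-C$, $\theta=(2p-1)\nu$ and $e_i=\tilde H([A]_i)$. The difference $\tilde H([V]_i)-\tilde H([C]_i)$ is the conditional mutual information between $[pA]_i$ and $[V]_i$. By data processing, it is at most the conditional mutual information between $pA$ and $V$, which is at most $\theta$ by (8). Hence
$$
e_i\le\tilde H([V]_i)\le e_i+\theta .
$$
Multiplication by $p$ shifts digits, so $[pA]_{i+1}$ and $[A]_i$ determine each other. Conditioning further on $C$, we obtain for $1\le i<r$
$$
e_{i+1}+\theta-e_i\ \ge\ \tilde H([V]_{i+1}\mid[V]_i)\ \ge\ \tilde H([pA]_{i+1}\mid[pA]_i)\ =\ e_i-e_{i-1}.
$$
Thus $e_i+\theta i^2/2$ is convex in $i$ and vanishes at $0$. It follows that
$$
e_i\le\frac ir\,e_r+\frac{\theta\, i(r-i)}2 .
$$
Now substitute this into
$$
I(X;U\mid[X]_i)=\frac{r-i}r\log|\mathcal G|-(e_r-e_i)
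$$
and use $I(X;U)=\log|\mathcal G|-e_r$. ∎

### Proof of Theorem 1

Write $\mathcal G=\Gamma^n$, $M_1=f(X_1^n)$ and $M_2=g(X_2^n)$.

*1) Direct Part.* Fix $\gamma>0$. Let $E$ be a uniformly random matrix over $\mathbb Z_{p^r}$ with $\ell n$ columns and $k=\lceil n(\Lambda+\gamma)/(r\log p)\rceil$ rows. Encoder 1 sends $EX_1^n$. Encoder 2 sends a random bin index of $EX_2^n$, at rate $H_0+\gamma$. The decoder looks for a unique $z$, jointly typical with $S^n$, such that $EX_1^n+Ez$ lies in the received bin.

Consider a wrong candidate with $z-Z^n\in p^i\mathcal G\setminus p^{i+1}\mathcal G$. It satisfies $Ez=EZ^n$ with probability
$$
p^{-(r-i)k}\le2^{-n(H_i+\gamma/r)}.
$$
For a sufficiently small typicality parameter, there are at most $2^{n(H_i+\gamma/2r)}$ such typical candidates. A candidate with $Ez\ne EZ^n$ falls in the received bin with probability at most $2^{-n(H_0+\gamma)}$.

By the union bound, the block error probability tends to zero. Letting $\gamma\to0$ and exchanging the encoders proves (a).

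*2) Converse Part for (b).* Let $(R_1,R_2)$ be achievable and put $\Delta=R_1+R_2-2H_0$. By (2),
$$
\delta:=H(M_1|M_2,Z^n)+H(M_2|M_1,Z^n)\le n\Delta+o(n).
$$
For $X$ uniform on $\mathcal G$ and $t\in\mathcal G$, define
$$
\mu(t)=H(f(X+t)\mid f(X)).
$$
The triangle inequality for conditional entropy and the translation invariance of $X$ give $\mu(t+t')\le\mu(t)+\mu(t')$. They also give
$$
\mu(z-z')\le H(g(X+z)\mid f(X))+H(f(X)\mid g(X+z')).
$$
Each term on the right involves only one of $z,z'$. Hence $\mathbb E\,\mu(Z^n-Z'^n)\le\delta$ for every coupling of two copies of $Z^n$.

Apply the coupling that defines $\kappa$ independently at each letter. It expresses a uniform $T\in\mathcal G$ as a sum of $\kappa$ such differences, so $\mathbb E\,\mu(T)\le\kappa\delta$. By (6), $\mathbb E\,\mu(T)$ is the quantity $\nu$ of Lemma 3 for $U=f(X)$.

Combine (3) and (7), divide by $n$, and let $n\to\infty$. This gives
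$$
\frac r{r-i}H_i\le R_1+\frac{(2p-1)\,i\,r\,\kappa}2\,\Delta .
$$
The same inequality holds with $R_2$, because replacing $Z$ by $-Z$ changes neither $H_i$ nor $\kappa$. Averaging the two gives
$$
\frac r{r-i}H_i-H_0\le\frac{1+(2p-1)\,i\,r\,\kappa}2\,\Delta .
$$
Maximizing over $i\le r-1$ proves (1).

*3) Converse Part for (c).* Now $X_1^n$ and $X_2^n$ are independent and uniform. Suppose $(R_1,H_0)$ is achievable. Then (2) gives
$$
\delta_2:=H(M_2|M_1,Z^n)=o(n).
$$
The first message need not be nearly linear, so we replace it by a description that is.

Let $B,A_1,A_2,\dots$ be independent and uniform on $\mathcal G$. Let $\tilde H$ denote entropy conditioned on $g(B)$ and on all the $f(A_j)$. Put $T_k=A_1+\dots+A_k$. By (6), $\tilde H(B-A_1)-\tilde H(B)=\delta_2$. Repeated use of (4) then gives
$$
\tilde H(B-T_k)\le\tilde H(B)+k\delta_2 . \tag{9}
$$

Fix an integer $J\ge1$. The numbers $\tilde H(T_k)$ are nondecreasing in $k$ and lie in $[0,n\log|\Gamma|]$. So for each $n$ there is a $k\le2^J$ with
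$$
\tilde H(T_{2k})-\tilde H(T_k)\le n\log|\Gamma|/J .
$$
We apply Lemma 3 with $X=T_k$ and $U=(f(A_1),\dots,f(A_k))$. By (5),
$$
\nu\le2\big(\tilde H(T_{2k})-\tilde H(T_k)\big)\le2n\log|\Gamma|/J .
$$
Also,
$$
I(T_k;U)=\log|\mathcal G|-\tilde H(T_k)\le\log|\mathcal G|-\tilde H(A_1)=H(M_1).
$$

It remains to bound the left side of (7) from below. Since conditioning on $B$ reduces entropy,
$$
\begin{aligned}
\tilde H(T_k\mid[T_k]_i)&\le\tilde H(B-T_k\mid[B-T_k]_i)\\
&\le\tilde H(B-T_k)-\tilde H([B]_i)\\
&\le\tilde H(B\mid[B]_i)+k\delta_2 ,
\end{aligned}
$$
where the last step is (9). Subtract both sides from $\log|p^i\mathcal G|$ and use (3):
$$
I(T_k;U\mid[T_k]_i)\ge H(M_2\mid[X_2^n]_i)-2^J\delta_2\ge nH_i-o(n).
$$
Lemma 3 now gives, as $n\to\infty$,
$$
H_i\le\frac{r-i}r\,R_1+\frac{(2p-1)\,i(r-i)\log|\Gamma|}{J}.
$$
Letting $J\to\infty$ shows that $R_1\ge\Lambda$. ∎

### Proof of Theorem 2

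*1) Direct Part.* Take the variables of $\mathsf Q_\Gamma$ to be independent of $(X_1,X_2,S,V_1,V_2)$, and put
$$
A=V_1^{-1}G_1,\qquad B=V_2^{-1}G_2 .
$$
Each of these is the output of a test channel applied to one encoder's observation in the product problem. The pair $(A,B)$ is uniform on $\Gamma^2$ and independent of $(Z,S)$. Moreover,
$$
Z=ACB^{-1}. \tag{10}
$$
Consequently,
$$
I(A;X_1,G_1,K)=\log|\Gamma|-H(V_1|X_1),\qquad H(C|A,B,S)=H(Z|S),
$$
and the first identity has an analogue for $B$.

We use the Markov lemma [4], which also follows from [1, Lemma 3]. It provides quantizers of rates $\log|\Gamma|-H(V_m|X_m)+\gamma$ whose outputs $A^n,B^n$ are jointly typical with all the source sequences, with probability tending to one. The encoders send these outputs.

In addition, they apply one random $\mathbb F_2$-linear map of rate $H(Z|S)+\gamma$ to $K^n$ and to $K^n+\iota(C)^n$, respectively, and send the results. From the difference, the decoder obtains the image of $\iota(C)^n$ under this map.

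For a sufficiently small typicality parameter, at most $2^{n(H(Z|S)+\gamma/2)}$ sequences $c^n$ are jointly typical with $(A^n,B^n,S^n)$. Each wrong one has the same image as the true one with probability at most $2^{-n(H(Z|S)+\gamma)}$. So the decoder recovers $C^n$ with probability tending to one, which meets the constraint of $\mathsf Q_\Gamma$.

For $\mathsf P$, it outputs $y(A_tC_tB_t^{-1},S_t)$ at time $t$. By (10) and joint typicality, every distortion is at most $D_k+\gamma$ with probability tending to one.

Letting $\gamma\to0$ by the diagonal method, we find that $(R_1+\log|\Gamma|,\ R_2+\log|\Gamma|)$ is achievable for the product. This proves (a).

*2) Converse Part.* Take $m=1$ and write $T=(X_2,S)$. When the second rate is unrestricted, the decoder may be given $T^n$. The Wyner–Ziv theorem, in its standard form for distortions that may involve the side information [3], [23], gives
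$$
W_1(\mathsf P)=\min I(U;X_1|T).
$$
The minimum is over Markov chains $U-X_1-T$ for which some function of $(U,T)$ meets the distortion constraints.

Mark the variables of an arbitrary problem $\mathsf Q$ by primes, and let $U$ be optimal for $\mathsf P\times\mathsf Q$. By the chain rule and the independence of the two sources,
$$
I(U;X_1,X_1'\mid T,T')=I(U,T';X_1\mid T)+I(U,X_1,T;X_1'\mid T').
$$
The auxiliary variable $(U,T')$ is admissible for $\mathsf P$, and $(U,X_1,T)$ is admissible for $\mathsf Q$. Hence
$$
W_1(\mathsf P\times\mathsf Q)\ge W_1(\mathsf P)+W_1(\mathsf Q).
$$
If $(R_1,R_2)+\mathcal R(\mathsf Q)\subseteq\mathcal R(\mathsf P\times\mathsf Q)$, then $R_1+W_1(\mathsf Q)\ge W_1(\mathsf P\times\mathsf Q)$. This proves (b). ∎

For Theorem 3 we use a discrepancy argument of the kind familiar from communication complexity [22]. It rests on the following estimate.

**Lemma 4.** *Let $\mathcal V=\mathbb F_2^{N}$, let $\Pi:\mathcal V\to\mathcal V$ be linear, and let $\alpha,\beta$ be real functions on $\mathcal V^2$. Put*
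$$
F(\sigma,\tau)=\sum_{u,w}\alpha(u,w)\,\beta(u+\sigma,w+\tau)\,(-1)^{\Pi u\cdot\tau}.
$$
*Then $\sum_{\sigma,\tau}F(\sigma,\tau)^2\le|\mathcal V|\,|\ker\Pi|\,\|\alpha\|_2^2\,\|\beta\|_2^2$.*

*Proof.* Let $\hat\alpha,\hat\beta$ be the unitary Fourier transforms in the second variable. Then
$$
F(\sigma,\tau)=\sum_\zeta(-1)^{\zeta\cdot\tau}\sum_u\hat\alpha(u,\zeta+\Pi u)\,\hat\beta(u+\sigma,\zeta+\Pi u).
$$
Parseval's identity in $\tau$ and the Cauchy–Schwarz inequality in $u$ give
$$
\sum_\tau F(\sigma,\tau)^2\le|\mathcal V|\sum_\zeta\Big[\sum_u\hat\alpha(u,\zeta+\Pi u)^2\Big]\Big[\sum_u\hat\beta(u+\sigma,\zeta+\Pi u)^2\Big].
$$
For each $\zeta$, the sum of the second bracket over $\sigma$ is at most $|\ker\Pi|\,\|\beta\|_2^2$. The sum of the first bracket over $\zeta$ is $\|\alpha\|_2^2$. ∎

### Proof of Theorem 3

Let $\Gamma$ be the Heisenberg group $\mathbb F_2^q\times\mathbb F_2^q\times\mathbb F_2$, with product
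$$
(u,w,a)(\sigma,\tau,t)=(u+\sigma,\ w+\tau,\ a+t+u\cdot\tau).
$$
In $\mathsf H_q$, the noise $Z=(\sigma,\tau,t)$ is uniform and $S=(\sigma,\tau)$. Thus $H(Z|S)=1$, and the assertion about the product is Corollary 4.

Write $X_1=(u,w,a)$ and $X_2=(u+\sigma,w+\tau,b)$. The six variables $u,w,\sigma,\tau,a,b$ are independent and uniform, and $t=a+b+u\cdot\tau$. From now on these letters denote blocks of length $n$.

Suppose the level $D<1/2$ is met, and choose $\gamma>0$ with $D+\gamma<1/2$ and $h(\rho)+h(D+\gamma)<1$. For large $n$, the estimate of $t$ has at most $(D+\gamma)n$ errors with probability at least $1/2$. Add the most likely error pattern to the estimate. This gives a decoder $\hat t$ with
$$
\Pr\{\hat t=t\}\ge2^{-nh(D+\gamma)-1}. \tag{11}
$$
On the other hand,
$$
\Pr\{\hat t=t\}=2^{-n}\sum_{\lambda\in\mathbb F_2^n}c_\lambda,\qquad c_\lambda=\mathbb E(-1)^{\lambda\cdot(t+\hat t)} .
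$$

Fix $\lambda$, of Hamming weight $|\lambda|$. Let $\mathcal V=\mathbb F_2^{qn}$, and let $\Pi$ set to zero the letters outside the support of $\lambda$. Then $|\ker\Pi|=|\mathcal V|2^{-q|\lambda|}$ and
$$
\lambda\cdot t=\lambda\cdot a+\lambda\cdot b+\Pi u\cdot\tau .
$$
For each value $i$ of the first message $f(u,w,a)$, put
$$
\alpha_i(u,w)=2^{-n}\sum_a(-1)^{\lambda\cdot a}\,1\{f(u,w,a)=i\}.
$$
Define $\beta_j$ in the same way for the second message. Since $\sum_i|\alpha_i(u,w)|\le1$, we have $\sum_i\|\alpha_i\|_2^2\le|\mathcal V|^2$, and likewise for the $\beta_j$.

Let $F_{ij}$ be the function of Lemma 4 for $(\alpha_i,\beta_j)$. The estimate $\hat t$ depends only on $(i,j,\sigma,\tau)$. So the Cauchy–Schwarz inequality and Lemma 4 give
$$
\begin{aligned}
|c_\lambda|&\le|\mathcal V|^{-4}\sum_{i,j,\sigma,\tau}|F_{ij}(\sigma,\tau)|\\
&\le|\mathcal V|^{-4}\big(L_1L_2|\mathcal V|^2\big)^{1/2}\big(|\mathcal V|^{6}2^{-q|\lambda|}\big)^{1/2}=\big(L_1L_2\,2^{-q|\lambda|}\big)^{1/2}.
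\end{aligned}
$$
At most $2^{nh(\rho)}$ vectors $\lambda$ have weight below $\rho n$. Together with (11), this yields
$$
2^{-nh(D+\gamma)-1}\le2^{-n(1-h(\rho))}+\big(L_1L_2\,2^{-q\rho n}\big)^{1/2}.
$$
By the choice of $\gamma$, the first term on the right is exponentially smaller than the left side. Hence $R_1+R_2\ge\rho q-2h(D+\gamma)$, and we let $\gamma\to0$. For $D=0$, letting $\rho\to1/2$ gives $\Sigma(\mathsf H_q)\ge q/2$. ∎
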